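# Dominance and confidence at a fixed sample size for convex stochastic programs with a common minimizer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pflug showed that the solution set of an epi-limit asymptotically dominates those of the approximating programs. We ask when dominance already holds at a given sample size $n$, for convex programs in $\mathbb R^m$ whose scenarios share a minimizer. For test sets made of at most $r$ convex pieces and $n\ge rm$, we find the largest Poisson sample size for which the dominance inequalities always hold ($m\ge2$). For linear regression with uniform errors and bounded design, we show that the limit dominates in the full order at the price of a number of observations depending only on $m$. Here the solution sets are symmetrized, and an exponentially unlikely event of the limit program is excluded. Symmetrization cannot be omitted if $m\ge3$. Confidence regions computed from the limit are thus valid, under explicit conditions, without an error term.

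## 1 Introduction.

We study the program

$$(\mathcal P)\qquad F(x)=\int H(x,\omega)\,d\mu(\omega)=\min!\qquad x\in S,$$

where $S\subseteq\mathbb R^m$ is closed and convex, and $H$ is finite, convex in $x$ and integrable in $\omega$. An i.i.d. sample $(\xi_i)$ from $\mu$ gives

$$(\mathcal P_n)\qquad Z_n(x)=\frac1n\sum_{i=1}^nH(x,\xi_i)=\min!\qquad x\in S.$$

Throughout, the scenarios have a common minimizer, which we place at the origin:

$$0\in S,\qquad H\ge0,\qquad H(0,\omega)=0 .$$

This covers convex feasibility problems, separable classification with the hinge loss, and regression with bounded errors. With $C(\omega)=\{x:H(x,\omega)=0\}$, the solution set of $(\mathcal P_n)$ is

$$A_n=S\cap C(\xi_1)\cap\dots\cap C(\xi_n),\qquad A_0=S.$$

Let $\mathcal M_K$ denote the family of closed sets that miss $K$.

**1.1 Definition** (Pflug [11]). A random closed set $X$ *dominates* a random closed set $Y$ if, for all $q$ and all compact $K_1,\dots,K_q$,

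$$P(X\in\mathcal M_{K_1}\cup\dots\cup\mathcal M_{K_q})\le P(Y\in\mathcal M_{K_1}\cup\dots\cup\mathcal M_{K_q}).\tag{1}$$

A coupling with $Y\subseteq X$ implies (1). Pflug proved that epi-convergence in distribution yields (1) for the solution sets, with a limit inferior on the right, and deduced asymptotic confidence statements. See Vogel [14] and Ferger [5] for later developments. Such statements give no guarantee for any particular $n$.

**Main problem.** Can the passage to the limit be omitted, so that the limit program is conservative at a given sample size?

The first step is to compare $A_n$ with $A_N$, where $N$ is an independent Poisson variable with mean $\lambda$. For $n\ge d$ put

$$(n)_d=n(n-1)\cdots(n-d+1),\qquad \lambda(n,d)=(n)_d^{1/d}.$$

Then $n-d+1\le\lambda(n,d)\le n-(d-1)/2$.

**1.2 Theorem.** Let $n\ge rm$ and $\lambda\le\lambda(n,rm)$. Then (1) holds with $X=A_N$ and $Y=A_n$ for every $q$, provided that each $K_i$ is a union of at most $r$ compact convex sets. If $m\ge2$, the assertion is false for every larger $\lambda$.

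For a convex set $C\ni0$, let $\widehat C$ be the closed convex hull of $C\cup(-C)$. Put $d(m,\eta)=m\lceil1+12/\eta\rceil^m$.

**1.3 Theorem.** Let $S$ be compact, $0<\eta\le1$, $n\ge d=d(m,\eta)$ and $\lambda\le\lambda(n,d)$. There is a coupling with $\widehat A_n\subseteq(1+\eta)\widehat A_N$ almost surely.

The factor $1+\eta$ cannot be dropped in general. Suppose that the sets $C(\omega)$ are the facet half-spaces of a symmetric polytope inside the interior of $S$ with more than $n$ facets. Then $A_N$ can equal this polytope, whereas $A_n$ never fits into it.

Our main result removes the factor and replaces $A_N$ by the limit itself. Write $E(b,w)=\{x:\langle b,x\rangle\le w\}$ and assume:

**(H)** $C(\omega)\subseteq E(b(\omega),W(\omega))$, where $W$ is uniform on $(0,1)$ and independent of $b$. The law $\nu$ of $b$ is symmetric, and its support is bounded and spans $\mathbb R^m$.

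Let $\Gamma_1<\Gamma_2<\dots$ be a unit Poisson process, and let $b_1,b_2,\dots$ be i.i.d. with law $\nu$, independent of it. Define

$$Z(x)=\sum_i(\langle b_i,x\rangle-\Gamma_i)_+,\qquad A=\operatorname{argmin}Z=\bigcap_iE(b_i,\Gamma_i),$$

$$B=\{x:|\langle b,x\rangle|\le\tfrac12\ \text{ for $\nu$-almost all }b\}.$$

Almost surely $A$ is a polytope with the origin in its interior.

The basic example is **uniform regression**. Here $S=\mathbb R^m$, the design vector $a$ is bounded with spanning support, and the error $\varepsilon$ is uniform on $[-1,1]$ and independent of $a$. With the true parameter at the origin,

$$H(x,(a,\varepsilon))=(|\varepsilon-\langle a,x\rangle|-1)_+ ,$$

and $A_n$ is the set of maximum likelihood estimates. Condition (H) holds with $b=-\operatorname{sign}(\varepsilon)a$ and $W=1-|\varepsilon|$. Representing the ordered $W_i$ as $\Gamma_i/\Gamma_{n+1}$ shows that $n^2Z_n(\cdot/n)$ epi-converges in distribution to $Z$, and that $nA_n$ converges in distribution to $A$.

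**1.4 Theorem.** There is a number $c_m$, depending only on $m$, with the following property. If (H) holds, $n>c_m$ and $\lambda=n-c_m$, then there is a coupling such that almost surely

$$\lambda\widehat A_n\subseteq\widehat A\qquad\text{whenever }A\subseteq\lambda B .$$

One can take $c_m\le c^m$ with an absolute constant $c$.

The excluded event has probability at most $P(A\not\subseteq B)^{\lfloor\lambda\rfloor}$, because $A/\lambda$ can be realized inside the intersection of $\lfloor\lambda\rfloor$ independent copies of $A$. Some exclusion is needed, since $A_n$ may be unbounded. Note that the theorem also covers realizations of $A$ with more than $n$ facets.

**1.5 Corollary.** Assume (H), and let $D\subseteq\lambda B$ be closed and convex. Then

$$P(\lambda A_n\subseteq D)\ge P(A\subseteq D)$$

in each of the following cases:

(i) $D=-D$, $n>c_m$ and $\lambda=n-c_m$;

(ii) $D$ is an intersection of $r$ half-spaces, $n\ge rm$ and $\lambda=\lambda(n,rm)$.

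Thus, if $P(A\subseteq D)\ge1-\alpha$ and $\hat x_n$ is any measurable empirical solution, the region $\hat x_n-D/\lambda$ covers the true solution with probability at least $1-\alpha$.

Our value of $c_m$ is far too large for numerical use, but case (ii) is practical: a box costs about $m^2$ observations. Some cost is unavoidable. For uniform regression with $a$ uniform on the coordinate vectors and $D=[-t,t]^m$, the ratio of the two probabilities tends to $(n)_{2m}/\lambda^{2m}$ as $t\downarrow0$. Hence $c_m\ge m-\frac12$.

Without symmetrization, no choice of $\lambda$ works for all designs.

**1.6 Theorem.** Let $m\ge3$, $n\ge1$ and $\lambda>0$. There are a uniform regression model with finitely supported design and a polytope $D\subseteq\lambda B$, with the origin in its interior, such that $P(\lambda A_n\subseteq D)<P(A\subseteq D)$.

We leave the case $m=2$ of this statement open. Section 2 contains the tools, and Section 3 the proofs of the theorems.

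Limits given by Poisson half-spaces appear in Pflug [12] and Chernozhukov and Hong [4]. The closest finite-sample results known to us concern single numerical quantities. Campi and Garatti [3] bound the violation probability of a sampled convex program exactly, and Powell and Whitehouse [13] bound the mean squared error in uniform regression. For general monotone events, the usual comparison of fixed and Poisson sample sizes loses a factor of two in probability [9].

The geometric mean $\lambda(n,d)$ arises for a single order statistic from the theorem of Bon and Păltănea [1] on sums of exponential variables. The deletion argument in Lemma 2.2 is of the kind used by Gärtner and Welzl [6]. Lemma 2.4 adapts the classical Gamma law for the size of a Poisson cell with a given number of facets [10]. The idea of deleting facets of little effect, used in Lemma 2.5, is taken from Bonnet, Calka and Reitzner [2].

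## 2 Fixed and Poisson sample sizes.

**2.1 Lemma.** Let $T$ take values in $\{0,1,\dots,\infty\}$, and suppose that $\pi_k=P(T=k)$ satisfies

$$(k-d+1)\pi_{k+1}\le k\pi_k\qquad(k\ge d).\tag{2}$$

If $n\ge d$ and $N$ is an independent Poisson variable with mean $\lambda\le\lambda(n,d)$, then $P(T\le N)\le P(T\le n)$.

*Proof.* Join the points $\big(\binom kd,P(T\le k)\big)$, $k\ge d-1$, by segments. This defines a nondecreasing function $\varphi$ on $[0,\infty)$. Its successive slopes are $\pi_k/\binom{k-1}{d-1}$ for $k\ge d$, and these are nonincreasing by (2). So $\varphi$ is concave.

For $k<d-1$ we have $P(T\le k)\le\varphi(0)=\varphi\big(\binom kd\big)$. Jensen's inequality now gives

$$P(T\le N)\le \mathbb E\,\varphi\Big(\binom Nd\Big)\le\varphi\Big(\frac{\lambda^d}{d!}\Big)\le\varphi\Big(\binom nd\Big)=P(T\le n).\qquad\square$$

Call a measurable property of finite samples *$d$-certified* if a sample has it exactly when some subsample of size at most $d$ has it. The order of the observations is irrelevant.

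**2.2 Lemma.** For a $d$-certified property, the first $T$ for which $(\xi_1,\dots,\xi_T)$ has the property satisfies (2).

*Proof.* For $i\le k$, delete $\xi_i$ from $(\xi_1,\dots,\xi_{k+1})$. Let $\mathcal E_i$ be the event that the remaining sequence first acquires the property at its last term. Then $P(\mathcal E_i)=\pi_k$.

On $\{T=k+1\}$, a certifying subsample consists of $\xi_{k+1}$ and at most $d-1$ earlier terms. The event $\mathcal E_i$ occurs for each of the other indices $i\le k$, of which there are at least $k-d+1$. Take expectations. □

We shall use the following form of Helly's theorem. Let $S,C_1,\dots,C_f$ be convex sets containing $0$.

$(*)$ *A convex set $L$ that misses $S\cap C_1\cap\dots\cap C_f$ already misses the intersection of $S$ with at most $m$ of the $C_i$.*

Indeed, some subfamily of at most $m+1$ of the sets $L\cap S,C_1,\dots,C_f$ has empty intersection, and it must include $L\cap S$.

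Write $h_C$ for the support function of $C$.

**2.3 Lemma.** Let $S,C_1,\dots,C_f$ be closed convex sets containing $0$, with compact intersection $C$, and let $0<\eta\le1$. There is an intersection $Q$ of $S$ with at most $d(m,\eta)$ of the $C_i$ such that

$$h_Q\le h_C+\tfrac\eta2h_{\widehat C}.$$

In particular $Q\subseteq(1+\eta)\widehat C$.

*Proof.* Put $\gamma=\eta/6$. Let $V$ be the linear span of $C$, and $m'$ its dimension. On $V$, the function $\|y\|=h_{\widehat C}(y)$ is a norm. Choose a $\gamma$-net of its unit sphere with at most $(1+2/\gamma)^{m'}$ points, and add a basis of $V^\perp$ together with its negatives. This gives at most $(1+2/\gamma)^m$ vectors.

For each such vector $y$, apply $(*)$ to $L=\{x:\langle y,x\rangle>h_C(y)\}$. Let $Q$ be the intersection of $S$ with all the sets obtained. Then $Q\subseteq V$.

For $x\in Q$ put $R=\max_{\|y\|=1}\langle y,x\rangle$. The net gives $R\le1+\gamma R$, so $R\le2$. If $\|y\|=1$ and $y'$ is a nearest net point, then

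$$\langle y,x\rangle\le h_C(y')+2\gamma\le h_C(y)+3\gamma.\qquad\square$$

For the rest of this section assume (H). Put

$$\Pi_k=\bigcap_{i\le k}E(b(\xi_i),W(\xi_i))\supseteq A_k .$$

Let $\Theta=\nu\otimes\text{Lebesgue}$ on $\mathbb R^m\times(0,\infty)$. Then $A/\lambda$ is the intersection of the half-spaces of a Poisson process with intensity $\lambda\Theta$.

For compact convex $C\ni0$, the half-spaces not containing $C$ have $\Theta$-measure

$$\Lambda(C)=\int h_C\,d\nu .$$

Since $h_{\widehat C}(b)\le h_C(b)+h_C(-b)$ and $\nu$ is symmetric,

$$\Lambda(\widehat C)\le2\Lambda(C).\tag{3}$$

Let $\mathcal K$ be the space of nonempty symmetric compact convex subsets of $B$, with the Hausdorff metric and ordered by inclusion. Fix a closed decreasing family $\mathcal D\subseteq\mathcal K$ that has a member with nonempty interior. For a polytope $C$ with $0$ in its interior, put

$$G(C)=\min\{t>0:\widehat C/t\in\mathcal D\},\qquad v(C)=\Lambda(C)/G(C).$$

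The function $G$ is finite, positive and homogeneous of degree one, and $Q\subseteq t\widehat C$ implies $G(Q)\le tG(C)$. Since $C/G(C)\subseteq B$, we have $0<v\le\frac12$. Moreover, $\widehat C\in\mathcal D$ if and only if $\Lambda(C)\le v(C)$.

Let $\mathcal X_f$ be the set of $f$-tuples of pairs $(b,w)$ whose half-spaces have a bounded intersection $C$, none of them being redundant. Let $\sigma_f$ be the restriction of $\Theta^{\otimes f}/f!$ to $\mathcal X_f$, and define

$$\tau_f(I)=f!\,\sigma_f\{\Lambda\le1,\ v\in I\}.$$

Multiplying all the $w$'s by $t$ multiplies $\sigma_f$ by $t^f$ and $\Lambda$ by $t$, and leaves $v$ unchanged. Hence the image of $\sigma_f$ under $(\Lambda,v)$ is

$$\frac{s^{f-1}}{(f-1)!}\,ds\otimes\tau_f(dv).\tag{4}$$

Finally, put $g_k(f,v)=\binom{k-1}{f-1}v^f(1-v)^{k-f}$ for $k\ge f$, and $g_k(f,v)=0$ otherwise.

**2.4 Lemma.** The numbers $\pi_k=\sum_f\int g_k(f,v)\,\tau_f(dv)$ form the distribution of a random variable $T$, and

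$$P(\widehat\Pi_n\in\mathcal D)=P(T\le n),\qquad P(\widehat A/\lambda\in\mathcal D)=P(T\le N).$$

*Proof.* Almost surely no two nontrivial half-spaces coincide, so the irredundant ones are uniquely determined. By the multivariate Mecke formula [8], for measurable $\phi\ge0$,

$$\mathbb E\,\phi(A/\lambda)=\sum_f\lambda^f\int\phi(C)e^{-\lambda\Lambda(C)}\,d\sigma_f .$$

Taking $\phi=1$ and using (4) shows that the $\tau_f$ have total mass one.

If $C\subseteq B$, every half-space that touches or cuts $C$ has $w\le\frac12$. On this range $\Theta$ agrees with the law of $(b,W)$. Choosing the irredundant observations therefore gives, for $\phi$ vanishing unless $C\subseteq B$,

$$\mathbb E\,\phi(\Pi_n)=\sum_{f\le n}(n)_f\int\phi(C)(1-\Lambda(C))^{n-f}\,d\sigma_f .$$

Take $\phi=1\{\Lambda\le v\}$ in both formulas and use (4). The inner integrals are

$$\int_0^v\frac{(n)_f\,s^{f-1}(1-s)^{n-f}}{(f-1)!}\,ds=P(\mathrm{Bin}(n,v)\ge f),$$

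$$\int_0^v\frac{\lambda^fs^{f-1}e^{-\lambda s}}{(f-1)!}\,ds=P(\mathrm{Poi}(\lambda v)\ge f).$$

These are the probabilities that the $f$-th success, in trials with success probability $v$, occurs by time $n$ and by time $N$, respectively. The time of that success has distribution $g_k(f,v)$. □

The component with $f$ facets satisfies (2) with $d=f$, but $f$ is unbounded. We next show that components with many facets are outweighed by components with few facets and a comparable value of $v$.

**2.5 Lemma.** Let $0<\eta\le1$, $d=d(m,\eta)$ and $f\ge2d$. Let $\phi,\psi_1,\dots,\psi_d$ be nonnegative measurable functions on $(0,\frac12]$ such that $\phi(v)\le\psi_j(v')$ whenever $\frac12\le v'/v\le2$. Then

$$\int\phi\,d\tau_f\le(4\sqrt\eta)^f\sum_{j\le d}\int\psi_j\,d\tau_j .$$

*Proof.* Apply Lemma 2.3, with $S=\mathbb R^m$, to a tuple in $\mathcal X_f$. We obtain a subtuple of some size $j\le d$ with bounded intersection $Q$. It is again irredundant, so it belongs to $\mathcal X_j$. By (3),

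$$\Lambda(C)\le\Lambda(Q)\le2\Lambda(C),\qquad G(C)\le G(Q)\le2G(C).$$

Thus $\frac12\le v(Q)/v(C)\le2$.

Each omitted pair $(b,w)$ supports $C$, so $w=h_C(b)$. It therefore lies in the set

$$\{(b,w):h_Q(b)-\tfrac\eta2h_{\widehat Q}(b)\le w\le h_Q(b)\}.$$

This set depends only on $Q$, and by (3) its $\Theta$-measure is at most $\eta\Lambda(Q)$.

Sum over the possible positions of the subtuple and integrate out the omitted pairs. With (4), this gives

$$\begin{aligned}
\int\phi\,d\tau_f&=\int_{\mathcal X_f}\phi(v(C))\,1\{\Lambda(C)\le1\}\,d\Theta^{\otimes f}\\
&\le\sum_{j\le d}\binom fj\int_{\mathcal X_j}\psi_j(v(Q))\,1\{\Lambda(Q)\le2\}\,(\eta\Lambda(Q))^{f-j}\,d\Theta^{\otimes j}\\
&=\sum_{j\le d}\binom fj\,\frac jf\,2^f\eta^{f-j}\int\psi_j\,d\tau_j .
\end{aligned}$$

Finally $\binom fj\le2^f$ and $f-j\ge f/2$. □

**2.6 Lemma.** Let $\eta=10^{-10}$ and $d=d(m,\eta)$. The distribution in Lemma 2.4 satisfies (2) with $2d$ in place of $d$.

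*Proof.* Let $k\ge2d$ and $\ell=k+1$. Only components with $f\le\ell$ contribute to $\pi_k$ and $\pi_\ell$. For these,

$$kg_k(f,v)=\frac{\ell-f}{1-v}\,g_\ell(f,v).$$

Consequently

$$kg_k(f,v)-(\ell-2d)g_\ell(f,v)\ge g_\ell(f,v)\,\big[2d-f+(\ell-f)v\big].$$

The bracket is at least $d$ if $f\le d$. It is nonnegative if $f\le2d$ or $\ell v\ge2f$, and it is always at least $-f$. Put $I=\sum_{j\le d}\int g_\ell(j,v)\,\tau_j(dv)$. Then

$$k\pi_k-(\ell-2d)\pi_\ell\ge dI-\sum_{2d<f\le\ell}f\int g_\ell(f,v)\,1\{\ell v<2f\}\,\tau_f(dv).\tag{5}$$

Suppose that $j\le d<f\le\ell$, $\ell v<2f$ and $v/2\le v'\le\min(2v,\frac12)$. We have

$$\binom{\ell-1}{f-1}\Big/\binom{\ell-1}{j-1}\le\frac{\ell^{f-j}}{(f-j)!},\qquad 1-v'\ge4^{-v'}.$$

It follows that

$$\frac{g_\ell(f,v)}{g_\ell(j,v')}\le\frac{(\ell v)^{f-j}}{(f-j)!}\,2^j\,4^{\ell v'}\le e^{2f}\,2^f\,4^{4f}\le4000^f .$$

Apply Lemma 2.5 with $\psi_j=4000^fg_\ell(j,\cdot)$. The sum in (5) is at most

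$$I\sum_{f\ge1}f\,(16000\sqrt\eta)^f=I\sum_{f\ge1}f\,(0.16)^f\le I .$$

So the right side of (5) is nonnegative. □

## 3 Proofs of the theorems

We use Strassen's theorem in the following form [7]. On a Polish space with a closed partial order, $X$ and $Y$ admit a coupling with $Y\le X$ if and only if $P(X\in\mathcal D)\le P(Y\in\mathcal D)$ for every closed decreasing set $\mathcal D$.

**3.1 Proof of Theorem 1.2.** Consider the property that the solution set of a sample misses at least one $K_i$. Applying $(*)$ to each convex piece of that $K_i$ shows that the property is $rm$-certified. Lemmas 2.1 and 2.2 give the inequality.

For sharpness, let $m\ge2$ and $S=\mathbb R^m$, and choose distinct unit vectors $e_1,\dots,e_r$. Let $L_j$ be an $(m-1)$-simplex in the hyperplane $\langle e_j,x\rangle=1$, so close to $e_j$ that $\langle e_i,x\rangle<1$ on $L_j$ for $i\ne j$. Extend its barycentric coordinates to affine functions $\beta_{j1},\dots,\beta_{jm}$ on $\mathbb R^m$, and put

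$$C_{jl}=\Big\{x:\langle e_j,x\rangle-1\le\kappa\Big(\beta_{jl}(x)-\frac1{m-1}\Big)\Big\}.$$

For small $\kappa>0$, this half-space contains $0$ and every $L_i$ with $i\ne j$. Any $m-1$ of $C_{j1},\dots,C_{jm}$ have a common point in $L_j$, but all $m$ do not.

Let $C(\omega)$ equal each $C_{jl}$ with probability $p$, and $\mathbb R^m$ otherwise. Let $H$ be the distance to $C(\omega)$. The solution set misses $K=\bigcup_jL_j$ exactly when all $rm$ half-spaces have been drawn. As $p\downarrow0$,

$$P(A_n\in\mathcal M_K)\sim(n)_{rm}\,p^{rm},\qquad P(A_N\in\mathcal M_K)\sim\lambda^{rm}p^{rm}.$$

Hence $\lambda\le\lambda(n,rm)$ is necessary. □

**3.2 Proof of Theorem 1.3.** Let $\mathcal D$ be a closed decreasing family of symmetric compact convex subsets of $\widehat S$. Consider the property that some subsample of size at most $d$ has a solution set $Q$ with $\widehat Q/(1+\eta)\in\mathcal D$. This property is $d$-certified.

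By Lemma 2.3, the first $N$ observations have the property whenever $\widehat A_N\in\mathcal D$. If the first $n$ observations have it, then $\widehat A_n/(1+\eta)\in\mathcal D$. Lemmas 2.1 and 2.2 therefore yield

$$P(\widehat A_N\in\mathcal D)\le P(\widehat A_n/(1+\eta)\in\mathcal D).$$

Strassen's theorem provides the coupling. □

**3.3 Proof of Theorem 1.4.** Put $c_m=2d(m,10^{-10})$. Then $\lambda=n-c_m\le\lambda(n,c_m)$. Lemmas 2.1, 2.4 and 2.6 give

$$P(\widehat A/\lambda\in\mathcal D)\le P(\widehat\Pi_n\in\mathcal D)\tag{6}$$

for every closed decreasing $\mathcal D\subseteq\mathcal K$ that has a member with nonempty interior. For the remaining families the left side is zero.

Adjoin to $\mathcal K$ an isolated greatest element $\infty$. Put $\Psi(C)=\widehat C$ if $C\subseteq B$, and $\Psi(C)=\infty$ otherwise. The only decreasing set containing $\infty$ is the whole space. By (6) and Strassen's theorem, there is a coupling with $\Psi(\Pi_n)\le\Psi(A/\lambda)$. Extend it to $(A_n,\Pi_n)$ and $A$ by regular conditional distributions. On the event $A\subseteq\lambda B$ we obtain

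$$\lambda\widehat A_n\subseteq\lambda\widehat\Pi_n\subseteq\widehat A.\qquad\square$$

**3.4 Proof of Corollary 1.5.** In case (i), $A\subseteq D$ implies both $A\subseteq\lambda B$ and $\widehat A\subseteq D$. So Theorem 1.4 applies.

In case (ii), apply $(*)$ to the complements of the $r$ half-spaces. It shows that the property $\Pi_k\subseteq D/\lambda$ is $rm$-certified. Hence

$$P(\lambda A_n\subseteq D)\ge P(\lambda\Pi_n\subseteq D)\ge P(\lambda\Pi_N\subseteq D).$$

Realize $\Pi_N$ by the points with $w<1$ of the Poisson process defining $A/\lambda$. If $A/\lambda\subseteq B$, all its facets come from such points, so $\Pi_N=A/\lambda$. The last probability is therefore at least $P(A\subseteq D)$. □

**3.5 Proof of Theorem 1.6.** Put $f=n+1$ and $u_t=(1,t,\dots,t^{m-1})$ for $1\le t\le f+m$. For small $\delta>0$, let the design vector equal $u_t$ with probability

$$p_t=\delta^{5^{f-t}}\qquad(t\le f).$$

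Divide the remaining probability equally among $u_{f+1},\dots,u_{f+m}$, which form a basis. The set $B$ does not depend on $\delta$. Define

$$D=\lambda\{x\in B:\langle u_t,x\rangle\le p_t^2\ \text{ for all }t\le f\}.$$

All constants below are independent of $\delta$.

*The limit program.* Choose $\rho>0$ so that the inequalities $|\langle u_l,x\rangle|\le\rho$, $l>f$, imply $x\in B$. Suppose that the Poisson process defining $A/\lambda$ contains

- a point $(u_t,w)$ with $w\le p_t^2$ for each $t\le f$, and
- a point $(\pm u_l,w)$ with $w\le\rho$ for each $l>f$ and each sign.

Then $A\subseteq D$. These requirements are independent, so

$$P(A\subseteq D)\ge c_0\prod_{t\le f}p_t^3\tag{7}$$

for some $c_0>0$.

*The empirical program.* Each observation contributes a near constraint $E(b,W)$ and a far constraint $E(-b,2-W)$. Suppose that $\lambda A_n\subseteq D$, and fix $t\le f$. By linear programming duality, $u_t$ is a positive combination of linearly independent constraint normals, and the same combination of their right-hand sides is at most $p_t^2$.

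The possible coefficients form a finite set. So every constraint in this combination has right-hand side at most $c_1p_t^2$. For small $\delta$, all of them are near constraints.

Call $t$ *served* if some observation has $b=u_t$ and $W\le c_1p_t^2$. Since $n<f$, there is a first index $t$ that is not served. The combination representing this $u_t$ does not use $u_t$ itself.

We claim that among the normals outside $\{u_1,\dots,u_{t-1}\}$, the combination uses either at least two, or exactly one of the form $-u_l$ with $l<t$. Otherwise $u_t$ lies in the cone generated by $u_1,\dots,u_{t-1}$ and one vector $y$, where $y=u_l$ with $l>t$ or $y=-u_l$ with $l\ge t$.

Since $m\ge3$, every polynomial in $s$ of degree at most two has the form $\langle u_s,x\rangle$. Take $\frac14-(s-t)^2$ in the first case and $s-t+\frac12$ in the second. The corresponding functional is positive at $u_t$ and negative at every generator. This is a contradiction, and the claim follows.

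The one or two observations supplied by the claim differ from those serving $1,\dots,t-1$. Their requirements contribute a probability factor $O(p_{t-1}p_t^2)$ or $O(p_t^4)$, respectively, and the first possibility arises only for $t>1$. Since $p_{t-1}=p_t^5$, a union bound gives

$$P(\lambda A_n\subseteq D)\le c_2\sum_{t\le f}p_t^4\prod_{j<t}p_j^3 .$$

Finally, $\prod_{t<j\le f}p_j^3\ge p_t^{3/4}$. Comparison with (7) yields

$$\frac{P(\lambda A_n\subseteq D)}{P(A\subseteq D)}\le c_3\sum_{t\le f}p_t^{1/4},$$

which tends to $0$ as $\delta\downarrow0$. □
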